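\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}
\biboptions{square}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cx}{\leq_{cx}}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}

\title{Main effects hidden from all kernel-based total sensitivity indices:\\ an exact integral test}
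\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The total ANOVA functional (AF) of a group of inputs is the centered output minus the main effect of the remaining inputs. Kernel-based total sensitivity indices compare its law with the law of the output, and they are meant to apply to heavy-tailed outputs. We ask whether a non-zero main effect can be removed without changing that law, in which case every kernel returns a total index equal to one. For unimodal integrable outputs, this is possible if and only if an explicit integral built from the two tails converges. For arbitrary integrable outputs, the same integral decides whether the total AF can dominate the output in convex order despite a non-zero main effect. The threshold is not infinite variance. When both tails are of order $x^{-2}(\log x)^\beta$, a main effect can be hidden exactly when $\beta>1$. It can never be hidden when one of the two tails is square integrable, however heavy the other one is. The integral plays the role of the resistance to infinity of an electrical network.
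\end{abstract}

\end{frontmatter}

\section{Introduction}

Variance-based sensitivity analysis (\cite{sobol93,homma96}) rests on the orthogonality of the ANOVA decomposition (\cite{hoeffding48}), and it therefore needs a square-integrable output. Several extensions replace the variance with a kernel. Most of them work with the conditional laws of the output or with the joint law of the inputs and the output (\cite{daveiga21,bect26,larsen26}). Lamboni (\cite{lamboni23}) keeps the ANOVA decomposition of the output itself and applies the kernel to the laws of the ANOVA functionals (AFs). One of his motivations is to treat heavy-tailed AFs.

Let $Y=g(\bX_u,\bZ)$ be a centered output, where $\bX_u$ and $\bZ$ are independent. It splits into the main effect $M$ of $\bZ$ and the total AF $G$ of $\bX_u$:
\begin{equation}\label{eq:split}
Y=M+G,\qquad M:=\E[Y\mid\bZ],\qquad G:=Y-\E[Y\mid \bZ].
\end{equation}
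The total indices of \cite{lamboni23} depend only on the law of $G$ and the law of $Y$. The case of a total index equal to one is treated there by reducing it to the equality of these two laws (proof of Corollary 1(iii)). This raises the following question:
\begin{center}
\emph{if $Y-\E[Y\mid\bZ]$ has the same law as $Y$, must $\E[Y\mid\bZ]$ vanish?}
\end{center}
A negative answer means that $\bZ$ has a main effect which no total index of $\bX_u$ reflects, whatever the kernel.

For square-integrable outputs, the answer is yes, because $\E[Y^2]=\E[M^2]+\E[G^2]$. The corresponding question for first-order AFs is classical and needs no second moment: $M\eqd Y$ forces $M=Y$, by the strict Jensen inequality. No such argument is available for $G$. Indeed, the sharp constant in $\|G\|_p\leq\Lambda_p\|Y\|_p$ exceeds one for every $p\neq2$ (\cite{franchetti90,shargorodsky20}). Together with the linear regression property of symmetric stable vectors (\cite{kanter72}), this quickly gives a negative answer for non-Gaussian symmetric stable laws (see Section~\ref{sec:stable}). These are the closest results we know of. They do not tell where the answer changes, and the stable construction does not extend to other laws.

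We determine exactly where it changes. To each centered law $F$ on $\R$, we attach an integral $\I(F)$ whose convergence depends only on the tails of $F$, and we prove that
\begin{itemize}
\item[i)] for \emph{every} $F$, some model with output law $F$ has a non-zero main effect and total indices at least one for all convex kernels if and only if $\I(F)<\infty$;
\item[ii)] for every \emph{unimodal} $F$, some model with output law $F$ has a non-zero main effect and satisfies $G\eqd Y$ if and only if $\I(F)<\infty$.
\end{itemize}
For symmetric laws, the condition $\I(F)<\infty$ reads
\begin{equation}\label{eq:sym}
\int_1^\infty\frac{dx}{x^2\,\E(|Y|-x)_+}<\infty .
\end{equation}
For instance, the answer to our question is yes for the Student law with two degrees of freedom, although its variance is infinite. It is no for $\nu\in(1,2)$ degrees of freedom. For asymmetric laws, the two tails interact in the criterion.

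Section~\ref{sec:af} defines hidden main effects. Section~\ref{sec:test} states the integral test, the results on which it rests and some simpler criteria. Section~\ref{sec:links} relates it to moment inequalities and to the Cauchy law. Section~\ref{sec:ex} contains analytical examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section*{General notations}

We write $y_+:=\max(y,0)$ and $y_-:=(-y)_+$. Equality in law is denoted by $\eqd$, and $A\asymp B$ means that $A/B$ stays between two positive constants. For integrable random vectors, $Y\cx G$ (the convex order) means that $\E[\phi(Y)]\leq\E[\phi(G)]$ for all convex functions $\phi$. We write $M\not\equiv0$ for $\Pp(M\neq0)>0$, and we set $1/0=\infty$. A law on $\R$ is unimodal if, apart from a possible atom at some point called the mode, it has a density that is non-decreasing to the left of the mode and non-increasing to its right.

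\section{ANOVA functionals and hidden main effects}\label{sec:af}

Unless otherwise stated, we assume that\\

\noindent (A1) $\bX_u$ and $\bZ$ are independent random vectors, and $Y=g(\bX_u,\bZ)$ is real-valued, integrable, centered and not a.s.\ zero.\\

We use $F$ for the law of $Y$, and $M$, $G$ are given by (\ref{eq:split}). Every pair of random vectors $(Y,\bZ)$ has the same law as $(g(X,\bZ),\bZ)$ for some measurable $g$ and a uniform variable $X$ independent of $\bZ$ (\cite{kallenberg02}, Lemma 3.22). Hence, to construct a model, it suffices to construct a pair $(Y,M)$ with $\E[Y\mid M]=M$ and to take $\bZ=M$. Two independent scalar inputs are then enough.

For a measurable, symmetric and positive semi-definite kernel $k$, the discrepancy and the total index of \cite{lamboni23} are
$$
\D_k(G):=\left|\E[k(G,G')]-k(0,0)\right|,\qquad S^k_T:=\frac{\D_k(G)}{\D_k(Y)},
$$
where $G'$ is an independent copy of $G$. That paper also allows a power $q>0$ of this ratio, which does not affect comparisons with one. We only consider kernels such that\\

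\noindent (A2) $\E\sqrt{k(Y,Y)}<\infty$, $\E\sqrt{k(G,G)}<\infty$ and $\D_k(Y)>0$.\\

A kernel is called convex when it is convex in each argument. The kernels $(\phi\otimes\phi)(y,y'):=\phi(y)\phi(y')$, where $\phi\geq0$ is convex and vanishes exactly at $0$, are convex. They are importance-measure kernels in the sense of \cite{lamboni23}. Lemma~\ref{lem:ker} translates statements about all kernels into statements about laws.

\begin{lemma}\label{lem:ker}
Assume (A1). Among kernels satisfying (A2):

(i) $S_T^k=1$ for all kernels if and only if $G\eqd Y$;

(ii) $S_T^k\geq1$ for all convex kernels if and only if $Y\cx G$;

(iii) if $\E[M\mid Y]=0$, then $Y\cx G$. If moreover $M\not\equiv0$, then $S_T^{\phi\otimes\phi}>1$ for every strictly convex $\phi\geq0$ with $\phi(0)=0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:ker}. \end{proof}

\begin{defi}
The main effect of a model is said to be hidden when $M\not\equiv0$ and $Y\cx G$. It is said to be exactly hidden when $M\not\equiv0$ and $G\eqd Y$.
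\end{defi}

\section{The integral test}\label{sec:test}

\subsection{Main result}

For $x\geq0$, consider the integrated tails
$$
\pi_+(x):=\E(Y-x)_+,\qquad \pi_-(x):=\E(-Y-x)_+ .
$$
Both start from $s_*:=\E|Y|/2$ and tend to zero. They are continuous, and strictly decreasing as long as they are positive. For $0<s<s_*$, we can thus define $a(s),b(s)>0$ by
$$
\pi_+(a(s))=s=\pi_-(b(s)).
$$
The functions $\ell:=\min(a,b)$ and $h:=\max(a,b)$ describe the lighter and the heavier tail at level $s$. They are continuous and strictly decreasing. The heavier side may change with $s$.

\begin{defi}
The conductance of $F$ at level $s\in(0,s_*)$ and the resistance of $F$ are
\begin{equation}\label{eq:I}
C(s):=\int_0^s\min\{\ell(r),h(s)\}\,dr,\qquad \I(F):=\int_0^{s_*/2}\frac{\ell(s)}{C(s)^2}\,ds .
\end{equation}
\end{defi}

The function $C$ is continuous and satisfies $C(s)\geq s\,\ell(s)>0$. Hence $\I(F)$ can diverge only at $s=0$.

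\begin{theorem}\label{th:main}
Let $F\neq\delta_0$ be an integrable and centered law on $\R$. The following statements are equivalent:

(i) $\I(F)<\infty$;

(ii) some model with output law $F$ has a hidden main effect;

(iii) some model with output law $F$ satisfies $M\not\equiv0$ and $\E[M\mid Y]=0$.

\noindent If $F$ is unimodal, they are also equivalent to:

(iv) some model with output law $F$ has an exactly hidden main effect.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Point (iii) is a statement about two regressions: $\E[Y\mid M]=M$ while $\E[M\mid Y]=0$. Note that (iv) implies (ii) for every $F$. Thus $\I(F)=\infty$ always gives a positive answer to the question of the introduction. Some regularity of $F$ is needed to go from (i) to (iv), as Section~\ref{sec:atoms} shows. The next two subsections give the two halves of the proof.

\subsection{A bound on hidden main effects}

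Consider the asymmetric Huber functions (\cite{huber64})
$$
\phi_s(y):=\int_0^y\psi_s(v)\,dv,\qquad \psi_s(v):=\min\{a(s),\max\{v,-b(s)\}\},
$$
and the kernels $k_s:=\phi_s\otimes\phi_s$. They satisfy (A2), because $\phi_s$ is Lipschitz and positive away from $0$. With $\rho:=\E[\,|Y|\mid\bZ]$, we measure the main effect by the truncated variance
$$
K(x):=\E\left[M^2\,\frac{x}{x+\rho}\right],\qquad x>0 .
$$
It is finite because $|M|\leq\rho$, and it increases to $\E[M^2]$ as $x\to\infty$.

\begin{theorem}\label{th:bound}
Assume (A1), and let $0<s_0<s_*$. If $M\not\equiv0$ and $S_T^{k_s}\geq1$ for all $s\in(0,s_0]$, then
$$
K(\ell(s_0))\int_0^{s_0}\frac{\ell(s)}{C(s)^2}\,ds\leq 43776 .
$$
\end{theorem}
\begin{proof} See Appendix~\ref{app:bound}. \end{proof}

The constant has not been optimized. When $\I(F)=\infty$, Theorem~\ref{th:bound} gives a one-parameter family of kernels, built from $F$ alone, that reveals every main effect: if $M\not\equiv0$, then $S_T^{k_s}<1$ for some arbitrarily small values of $s$.

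\subsection{Construction of hidden main effects}

\begin{defi}
A chain $\gamma$ consists of non-zero reals $(y_j)_{j\geq0}$ with alternating signs and of positive weights $(\tau_j)_{j\geq0}$. We put $x_j:=|y_j|$ and $\tau_{-1}:=0$. The resistance of the chain is
$$
\Res:=\sum_{j\geq0}\frac1{\tau_j}\left(\frac1{x_j}+\frac1{x_{j+1}}\right).
$$
\end{defi}

We regard $\tau_e$ as the weight of an edge $e$ joining the nodes $e$ and $e+1$, and we add an edge $e=-1$ that meets the node $0$ only. Nodes will carry the values of the output, and edges will carry the values of the main effect.

\begin{lemma}\label{lem:chain}
Let $\gamma$ be a chain with $\Res<\infty$. There are positive numbers $m_e$ $(e\geq-1)$ and $p(e,j)$ $(j\geq0,\ e\in\{j-1,j\})$, measurable in $\gamma$, with the following properties, where $\mu_e:=\operatorname{sgn}(y_{e+1})\,m_e$:

(i) $m_{-1}=x_0$, and $m_e\leq\frac14\min(x_e,x_{e+1})$ for $e\geq0$;

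(ii) $\sum_jp(e,j)(y_j-\mu_e)=0$ for every $e$;

(iii) $\sum_ep(e,j)\,\mu_e=0$ for every $j$;

(iv) $x_j\sum_ep(e,j)\leq2(\tau_{j-1}+\tau_j)$ for every $j$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:chain}. \end{proof}

The next lemma fits a random chain under a given law.

\begin{lemma}\label{lem:random}
If $\I(F)<\infty$, then the support of $F$ is unbounded on both sides, and there is a random chain such that $\Res<\infty$ a.s.\ and
\begin{equation}\label{eq:load}
\E\Big[\sum_{j\geq0}(\tau_{j-1}+\tau_j)\,\delta_{y_j}(dy)\Big]\leq6\,|y|\,F(dy).
\end{equation}
Moreover, there are constants $0<\underline{x}\leq\overline{x}<\infty$ such that $x_0\leq\overline{x}$ and $x_j\geq\underline{x}$ for all $j$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:random}. \end{proof}

\begin{rem}
The plan of the proof is borrowed from the theory of electrical networks. Theorem~\ref{th:bound} follows the pattern of the cutset criterion of Nash-Williams (\cite{nashwilliams59}), and Lemma~\ref{lem:random} follows the method of random paths (see \cite{lyons16}). Pairing positive and negative values through the measure $|y|F(dy)$ comes from the two-point decompositions of centered laws (see \cite{pinelis09}). No result from these works is needed below.
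\end{rem}

\subsection{Simpler criteria and vector-valued outputs}

\begin{corollary}\label{cor:simple}
Assume (A1).

(i) If $\E[Y_+^2]<\infty$ or $\E[Y_-^2]<\infty$, then $\I(F)=\infty$.

(ii) We have the implications
$$
\int_1^\infty\frac{dx}{x^2\min\{\pi_+(x),\pi_-(x)\}}<\infty\ \Longrightarrow\ \I(F)<\infty\ \Longrightarrow\ \int_1^\infty\frac{dx}{x^2\max\{\pi_+(x),\pi_-(x)\}}<\infty .
$$
In particular, if $\pi_+\asymp\pi_-$, then $\I(F)<\infty$ is equivalent to (\ref{eq:sym}).
\end{corollary}
\begin{proof} See Appendix~\ref{app:simple}. \end{proof}

\begin{corollary}\label{cor:vec}
Let $\mathbf Y=\mathbf M+\mathbf G$ be an integrable and centered output in $\R^n$, split as in (\ref{eq:split}), and let
$$
\mathcal J:=\int_1^\infty\frac{dx}{x^2\,\E(\|\mathbf Y\|-x)_+},
$$
where $\|\cdot\|$ is the Euclidean norm.

(i) If $\mathcal J=\infty$ and $\mathbf Y\cx\mathbf G$, then $\mathbf M=\mathbf 0$ a.s.

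(ii) If $\mathcal J<\infty$ and the law of $\mathbf Y$ is spherically symmetric, then some model with this output law has a hidden main effect.
\end{corollary}
\begin{proof} See Appendix~\ref{app:vec}. \end{proof}

\section{Links with moment inequalities and the Cauchy law}\label{sec:links}

\subsection{Symmetric stable outputs}\label{sec:stable}

For $1<p<\infty$, Franchetti's constant (\cite{franchetti90}) is
$$
\Lambda_p:=\max_{0\leq\lambda\leq1}\left(\lambda^{p-1}+(1-\lambda)^{p-1}\right)^{1/p}\left(\lambda^{\frac1{p-1}}+(1-\lambda)^{\frac1{p-1}}\right)^{1-1/p}.
$$
It is continuous in $p$, and it exceeds one for $p\neq2$ by the strict H\"older inequality. We use two facts from \cite{shargorodsky20} (Theorem 2.1 and Equation (9)). First, $\|\xi-\E[\xi\mid\mathcal G]\|_p\leq\Lambda_p\|\xi\|_p$ for every $\xi\in L^p$ and every $\sigma$-field $\mathcal G$. Second, $\|\xi-\E\xi\|_p=\Lambda_p\|\xi\|_p$ for some non-zero two-valued $\xi$. The next proposition is a short consequence of these facts and of the linear regression of stable variables (\cite{kanter72}).

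\begin{prop}\label{prop:stable}
Let $F$ be symmetric $\alpha$-stable with $1<\alpha<2$, and let $c\geq0$. Some model with output law $F$ satisfies $G\eqd cY$ if and only if $c\leq\Lambda_\alpha$. In that case, the model can be chosen with $M\neq0$ a.s.
\end{prop}
\begin{proof} See Appendix~\ref{app:stable}. \end{proof}

For $c>1$, this single model has $S_T^k>1$ for the kernel $|y|\,|y'|$, and also for the Gaussian and Laplacian kernels at every bandwidth.

\begin{rem}
Theorem 1 of \cite{lamboni23} asserts that, for convex importance-measure kernels, the discrepancy of the total AF increases with the group of inputs. Corollary 1(i) there deduces that $S_T^k\leq1$. These two assertions do not hold in general, as Proposition~\ref{prop:stable} shows. We use only the definitions of that paper.
\end{rem}

\subsection{Cauchy outputs}

The Cauchy law does not satisfy (A1), but $G$ remains defined when $g(\bX_u,\mathbf z)$ is integrable for each $\mathbf z$. A construction of C\^ot\'e, Hu and Wang (\cite{cote26}) then shows that $c$ has no upper bound. Let $Y$ have the standard Cauchy density $f$, and put $H_m(y):=\int_m^y(v-m)f(v)\,dv$. Each set $\{i\leq H_m<i+1\}$, $i=0,1,\ldots$, is bounded, and the mean of $Y$ on it is $m$. For $c>1$, take a centered Cauchy variable $M$ of scale $c-1$, independent of $Y$, and let $\bZ:=(M,\lfloor H_M(Y)\rfloor)$. The conditional mean of $Y$ given $\bZ$ is $M$, so that $G=Y-M\eqd cY$.

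\section{Analytical examples}\label{sec:ex}

\subsection{Regularly varying tails}

Table~\ref{tab} applies the test to several pairs of tails. Its first three rows follow from Corollary~\ref{cor:simple}. The first row covers centered Pareto laws and totally skewed stable laws with a finite mean.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\hline\hline
Order of $\Pp(Y>x)$ & Order of $\Pp(Y<-x)$ & Can a main effect be hidden?\\
\hline
arbitrary & square-integrable tail & No\\
$x^{-\alpha}$ & $x^{-\alpha'}$ & Yes\\
$x^{-2}(\log x)^\beta$ & $x^{-2}(\log x)^\beta$ & iff $\beta>1$\\
$x^{-\alpha}$ & $x^{-2}$ & Yes\\
$x^{-\alpha}$ & $x^{-2}(\log x)^{-1}(\log\log x)^\beta$ & iff $\beta>1$\\
\hline\hline
\end{tabular}
\caption{The test for integrable and centered outputs, with $\alpha,\alpha'\in(1,2)$ and $\beta\in\R$.}
\label{tab}
\end{table}

For the last two rows, write the order of the left tail as $x^{-2}\vartheta(\log x)$, with $\vartheta(v)=1$ or $\vartheta(v)=v^{-1}(\log v)^\beta$. Put $v:=\log(1/s)$ and $\delta:=1/(\alpha-1)>1$. As $s\to0$, we have $\ell(s)\asymp\vartheta(v)/s$ and $h(s)\asymp s^{-\delta}$. For $1<\delta'<\delta$ and small $s$, it follows that
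$$
\int_{s^{\delta'}}^s\ell(r)\,dr\leq C(s)\leq\int_{s^{\delta+1}}^s\ell(r)\,dr+s^{\delta+1}h(s).
$$
Both bounds are of order $v\,\vartheta(v)$. Hence $\I(F)<\infty$ if and only if $\int^\infty dv/(v^2\vartheta(v))<\infty$.

Thus a left tail of order $x^{-2}$ rules out hidden effects when the right tail has the same order, but not when the right tail has order $x^{-\alpha}$. The first and fourth rows show that neither implication in Corollary~\ref{cor:simple}(ii) can be reversed.

\subsection{An explicit model with two inputs}

Let $X$ equal $1$ or $-3$ with probabilities $2/3$ and $1/3$. Let $Z$ be independent of $X$, with $\Pp(Z=-1)=\frac{10}{64}$ and $\Pp(Z=j)=\frac{45}{64}6^{-j}$ for $j\geq0$. Define
$$
Y:=X(-3)^Z\quad\text{if }Z\geq0,\qquad Y:=1\quad\text{if }Z=-1 .
$$
The output is integrable and centered. Its main effect is $M=(-3)^{Z-1}$ for $Z\geq0$ and $M=1$ for $Z=-1$. Given $Y=(-3)^j$ with $j\geq1$, the variable $M$ equals $-Y/3$ or $Y/9$ with probabilities $1/4$ and $3/4$. Given $Y=1$, it equals $-1/3$ or $1$ with probabilities $3/4$ and $1/4$. Thus $\E[M\mid Y]=0$. By Lemma~\ref{lem:ker}, the total index of $X$ is at least one for every convex kernel, although the main effect of $Z$ never vanishes.

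\subsection{A law with hidden but no exactly hidden main effects}\label{sec:atoms}

Choose numbers $z_j\in[2^j,2^{j+1}]$, $j\geq1$, that are linearly independent over $\mathbb Q$. Let $F$ give mass $3^{-j}$ to each of $z_j$ and $-z_j$. Both tails have order $x^{-\log_23}$, so $\I(F)<\infty$.

Suppose that $G\eqd Y$, and let $m\neq0$ be an atom of the discrete variable $M=Y-G$. By linear independence, the pair $(Y,G)$ takes at most two values on $\{M=m\}$, of the form $(y,r)$ and $(-r,-y)$. Since $\E[G\mid M=m]=0$, the numbers $y\neq r$ have the same sign, and the two values have probabilities proportional to $|y|$ and $|r|$. Therefore
$$
\E[\,|G|\mid M=m]=\frac{2|yr|}{|y|+|r|}<\frac{y^2+r^2}{|y|+|r|}=\E[\,|Y|\mid M=m].
$$
As $\E|G|=\E|Y|$, we conclude that $M=0$ a.s. Hence unimodality cannot simply be dropped from Theorem~\ref{th:main}(iv).

\section{Conclusion}\label{sec:con}

We have characterized the integrable laws on $\R$ for which every non-zero main effect pushes the total index of some convex kernel below one. They are the laws with $\I(F)=\infty$, a class strictly larger than that of the laws with a finite variance. Every unimodal law outside this class is the output law of a model with a non-zero main effect and a total AF distributed exactly as the output. For such outputs, total indices equal to one do not show that the other inputs have no main effect, however many kernels are tried. The first-order indices of those inputs have to be computed separately.

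Two problems remain open. For vector-valued outputs, we have an exact criterion only under spherical symmetry. For laws that are not unimodal, exact hiding depends on arithmetic properties of the support, and we have not characterized it.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:ker}}\label{app:ker}

Let $k$ be convex and $Y\cx G$, and let $(Y',G')$ be an independent copy of $(Y,G)$. By (A2) and the inequality $|k(y,y')|\leq\sqrt{k(y,y)k(y',y')}$, the functions $\E[k(\cdot,Y')]$ and $\E[k(G,\cdot)]$ are finite, convex and integrable under both laws. Jensen's inequality and the convex order give
$$
k(0,0)\leq\E[k(Y,Y')]\leq\E[k(G,Y')]\leq\E[k(G,G')],
$$
so that $S_T^k\geq1$.

Conversely, take $k=\phi\otimes\phi$ with $\phi(y)=(\pm y-x)_++\varepsilon|y|$ and $x\geq0$, and let $\varepsilon\downarrow0$. If $S^k_T\geq1$ for these kernels, then $\E(\pm Y-x)_+\leq\E(\pm G-x)_+$. As $Y$ and $G$ are centered, we get $\E(Y-x)_+\leq\E(G-x)_+$ for all $x\in\R$, which characterizes $Y\cx G$. If $S_T^k=1$ for these kernels, the inequalities are equalities, and $G\eqd Y$. The other direction of Point (i) is immediate.

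For Point (iii), $\E[M\mid Y]=0$ means that $\E[G\mid Y]=Y$. We conclude by the conditional Jensen inequality, which is strict when $\phi$ is strictly convex and $\Pp(G\neq Y)>0$.

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}

In Steps 1--3, we fix $s\in(0,s_0]$. We drop it from the notations $a,b,C,\phi,\psi$, and we put $x:=\ell(s)$ and $t:=h(s)$. Let
$$
W^+:=\E[(Y-a)_+\mid\bZ],\qquad W^-:=\E[(-Y-b)_+\mid\bZ].
$$
Both variables have mean $s$. Define
$$
(W,V):=\begin{cases}(W^+,\min\{W^+,b\})&\text{on }\{M>0\},\\ (W^-,\min\{W^-,a\})&\text{on }\{M\leq0\}.\end{cases}
$$
We have
\begin{equation}\label{eq:elem}
\min(W,x)\leq V\leq\min(W,t),\qquad W\leq\rho\leq2(t+W).
\end{equation}
For the last inequality, note that $\rho\leq2\E[Y_+\mid\bZ]\leq2(a+W^+)$ on $\{M>0\}$, and argue symmetrically on $\{M\leq0\}$.

\medskip\noindent\emph{Step 1: a substitute for the variance decomposition.}
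Let $D:=\E[\phi(Y)-\phi(G)\mid\bZ]$. This variable is integrable, and $\E[D]\leq0$ because $S_T^{k_s}\geq1$. On $\{M>0\}$, we write $\phi(Y)-\phi(G)=\int_0^M\psi(Y-v)\,dv$. For $v\geq0$,
$$
\psi(Y-v)\geq Y-v-(Y-a)_+\qquad\text{and}\qquad\psi(Y-v)\geq-b .
$$
Hence $D\geq M^2/2-MW^+$ and $D\geq-bM$ on this event. The event $\{M<0\}$ is symmetric, and $D=0$ on $\{M=0\}$. In all cases,
$$
D\geq\tfrac12M^2-|M|W\qquad\text{and}\qquad D\geq-|M|V .
$$
Let $A:=\{|M|\leq4W\}$. Outside $A$, the first bound gives $D\geq M^2/4$. On $A$, we have $|M|x/(x+\rho)\leq\min(|M|,x)\leq4V$, and we use the second bound. Altogether,
$$
\frac14M^2\frac{x}{x+\rho}\leq D+2|M|V\one_A .
$$
Taking expectations yields
\begin{equation}\label{eq:flux}
K(x)\leq8\,\E[\,|M|V\one_A].
\end{equation}

\medskip\noindent\emph{Step 2: the conductance.} We claim that
\begin{equation}\label{eq:VW}
\E[VW]\leq3C .
\end{equation}
We treat the case $b=x\leq t=a$; the other one is symmetric. Then $VW\leq xW^++W^-\min(W^-,t)$, and $\E[xW^+]=xs\leq C$. For $w\geq0$, we have $w\min(w,t)\leq2\int_0^t(w-v)_+\,dv$. Jensen's inequality gives $\E(W^--v)_+\leq\pi_-(x+v)$. Moreover, $\pi_-(x+v)$ is the Lebesgue measure of $\{r\in(0,s):b(r)>x+v\}$. Therefore
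$$
\E[W^-\min(W^-,t)]\leq2\int_0^t\pi_-(x+v)\,dv\leq2\int_0^s\min\{b(r),t\}\,dr=2C .
$$
The last equality holds because $a(r)\geq t$ for $r\leq s$. This proves (\ref{eq:VW}).

\medskip\noindent\emph{Step 3: an inequality for $1/K$.}
Since $|M|\leq4W$ on $A$, Equations (\ref{eq:flux}) and (\ref{eq:VW}) give
\begin{equation}\label{eq:K1}
K(x)\leq96\,C .
\end{equation}
On $\{\rho=0\}$, we have $M=0$, so this event can be ignored. On $\{\rho>0\}$, let $\omega:=\min(\rho/x,1,t/\rho)$. By (\ref{eq:elem}),
$$
V^2x/\rho\leq xW,\qquad V^2\leq VW,\qquad V^2\rho/t\leq2V^2+2V^2W/t\leq4VW .
$$
Hence $\E[V^2/\omega]\leq x\,\E[W]+4\E[VW]\leq2xs+12C\leq14C$. On the other hand, as $x\leq t$,
$$
\Delta:=K(2t)-K(x)=\E\left[M^2\frac{\rho}{x+\rho}\cdot\frac{2t-x}{2t+\rho}\right]\geq\frac16\,\E[M^2\omega]>0 .
$$
Indeed, the two fractions are at least $\frac12\min(1,\rho/x)$ and $\frac13\min(1,t/\rho)$. The Cauchy--Schwarz inequality in (\ref{eq:flux}) now gives
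\begin{equation}\label{eq:K2}
K(x)^2\leq64\,\E[V^2/\omega]\,\E[M^2\omega]\leq5376\,C\Delta .
\end{equation}
The reciprocal of $1/K(x)-1/K(2t)$ is $K(x)+K(x)^2/\Delta$. With $c_0:=96+5376=5472$, Equations (\ref{eq:K1}) and (\ref{eq:K2}) thus show that
\begin{equation}\label{eq:cut}
\frac1{C(s)}\leq c_0\left(\frac1{K(\ell(s))}-\frac1{K(2h(s))}\right),\qquad0<s\leq s_0 .
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
By (\ref{eq:cut}), $C(s)\geq K(\ell(s_0))/c_0>0$ for all $s\leq s_0$. Since $C(s)\leq\int_0^s\ell(r)\,dr$, the function $\ell$ is unbounded. We can therefore define $s_0>s_1>\cdots$ by $\ell(s_{i+1})=2h(s_i)$, and $s_i\to0$ because $\ell(s_i)\geq2^i\ell(s_0)$.

Let $\underline C_i$ be the minimum of $C$ on $[s_{i+1},s_i]$. On this interval, $\ell(s)\geq\ell(s_i)$ and $2h(s)\leq\ell(s_{i+2})$. By (\ref{eq:cut}),
$$
\sum_{i\geq0}\frac1{\underline C_i}\leq c_0\sum_{i\geq0}\left(\frac1{K(\ell(s_i))}-\frac1{K(\ell(s_{i+2}))}\right)\leq\frac{2c_0}{K(\ell(s_0))}.
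$$
For $s_{i+1}\leq r\leq s\leq s_i$, we have $h(s)\geq h(s_i)\geq\ell(r)/2$. Hence $C(s)\geq v(s)/2$, where $v(s):=\int_{s_{i+1}}^s\ell(r)\,dr$. Taking $v$ as the variable of integration,
$$
\int_{s_{i+1}}^{s_i}\frac{\ell(s)}{C(s)^2}\,ds\leq\int_0^\infty\frac{dv}{\max(v/2,\underline C_i)^2}=\frac4{\underline C_i}.
$$
Summing over $i$ proves the theorem, since $8c_0=43776$.

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Put $m_{-1}:=x_0$ and, for $e\geq0$,
$$
L_e:=4\Res+\sum_{j>e}\frac1{x_j}\left(\frac1{\tau_{j-1}}+\frac1{\tau_j}\right),\qquad m_e:=\frac1{\tau_eL_e}.
$$
The series is at most $\Res$. Point (i) holds because $L_e\geq4\Res\geq4/(\tau_e\min(x_e,x_{e+1}))$. Define
$$
p(e,e):=\frac{\tau_e}{x_e+m_e},\quad p(e,e+1):=\frac{\tau_e}{x_{e+1}-m_e}\quad(e\geq0),\qquad p(-1,0):=\frac{m_0}{x_0}\,p(0,0).
$$
For $e\geq0$, the numbers $y_e-\mu_e$ and $y_{e+1}-\mu_e$ have opposite signs, and their absolute values are $x_e+m_e$ and $x_{e+1}-m_e$. Also, $\mu_{-1}=y_0$. This gives Point (ii).

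Since $\mu_{j-1}$ and $\mu_j$ have opposite signs, Point (iii) says that $p(j-1,j)\,m_{j-1}=p(j,j)\,m_j$. For $j=0$, this is the definition of $p(-1,0)$. For $j\geq1$, the reciprocals of the two sides are $x_jL_{j-1}-1/\tau_{j-1}$ and $x_jL_j+1/\tau_j$. They are equal by the definition of $L_e$.

Finally, the left-hand side of Point (iv) equals $\tau_0$ for $j=0$. For $j\geq1$, it is at most $\frac43\tau_{j-1}+\tau_j$ by Point (i).

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

\noindent\emph{Step 1: a sequence of levels.}
Start from $s_0:=s_*/2$. Given $s_i$, put
$$
w_i(r):=\min\{\ell(r),h(s_i)\},\qquad C_i:=C(s_i)=\int_0^{s_i}w_i(r)\,dr,
$$
and define $s_{i+1}$ by
\begin{equation}\label{eq:median}
\int_0^{s_{i+1}}w_i(r)\,dr=C_i/2 .
\end{equation}
As $w_i$ is non-increasing, $s_{i+1}\leq s_i/2$. As $w_{i+1}\geq w_i$, we have $C_{i+1}\geq C_i/2$.

For $s\in[s_{i+1},s_i]$, let $v(s):=\int_{s_{i+1}}^s\ell(r)\,dr$. Then $v(s_i)\geq C_i/2$, and $C(s)\leq C_{i+1}+v(s)$ because $h(s)\leq h(s_{i+1})$. Hence
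$$
\int_{s_{i+1}}^{s_i}\frac{\ell(s)}{C(s)^2}\,ds\geq\int_0^{C_i/2}\frac{dv}{(C_{i+1}+v)^2}\geq\frac{C_i}{4C_{i+1}^2}\geq\frac14\left(\frac2{C_{i+1}}-\frac1{C_i}\right).
$$
Summing over $0\leq i<N$ and letting $N\to\infty$, we obtain
\begin{equation}\label{eq:sumC}
\sum_{i\geq1}\frac1{C_i}\leq4\,\I(F)+\frac1{C_0}<\infty .
\end{equation}
In particular, $C_i\to\infty$. So $\ell$ is unbounded, and the support of $F$ is unbounded on both sides.

We also need the bound
\begin{equation}\label{eq:B}
B_i:=\int_{s_{i+2}}^{s_{i+1}}w_i(r)\,dr\geq C_i/4 .
\end{equation}
The function $w_{i+1}$ has equal integrals over $(0,s_{i+2})$ and $(s_{i+2},s_{i+1})$. The ratio $w_i/w_{i+1}=\min\{1,h(s_i)/w_{i+1}\}$ is non-decreasing. Thus the second interval carries at least half of the integral in (\ref{eq:median}), which proves (\ref{eq:B}).

\medskip\noindent\emph{Step 2: the chain.}
For $0<r<s_*$, let
$$
q_\pm(r):=\pm\inf\left\{x\geq0:\ \E\left[|Y|\one_{\{\pm Y>x\}}\right]\leq r\right\}.
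$$
The maps $q_+$ and $q_-$ send the Lebesgue measure on $(0,s_*)$ to the restrictions of $|y|F(dy)$ to $(0,\infty)$ and $(-\infty,0)$, respectively. Since $\E[|Y|\one_{\{\pm Y>x\}}]\geq\pi_\pm(x)$, we have $q_+\geq a$ and $|q_-|\geq b$.

Let $\sigma_i:=+$ if $a(s_i)\geq b(s_i)$, and $\sigma_i:=-$ otherwise. Take independent variables $\xi_i$ and $\eta_i$, $i\geq0$, where $\xi_i$ is uniform on $(s_i/2,s_i)$ and $\eta_i$ has density $w_i/B_i$ on $(s_{i+2},s_{i+1})$. The $i$-th block of nodes is
$$
\begin{cases}q_{\sigma_i}(\xi_i),\ q_{-\sigma_i}(\eta_i)&\text{if }\sigma_{i+1}=\sigma_i,\\ q_{\sigma_i}(\xi_i),\ q_{-\sigma_i}(\eta_i),\ q_{\sigma_i}(\eta_i)&\text{if }\sigma_{i+1}\neq\sigma_i .\end{cases}
$$
Let $(y_j)$ be the concatenation of these blocks. Its signs alternate. For every node $j$ of the $i$-th block, we give the edge from $j$ to $j+1$ the weight
$$
\tau_j:=T_i:=\min\left\{s_{i+1},\ \frac{B_i}{w_i(\eta_i)}\right\}.
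$$
The first nodes of the blocks $i$ and $i+1$ have absolute values at least $h(s_i)$. The other nodes of the block $i$ have absolute values at least $\ell(\eta_i)$. So all these absolute values are at least $w_i(\eta_i)\geq\ell(s_0)$. We can take $\underline x:=\ell(s_0)$ and $\overline x:=|q_{\sigma_0}(s_0/2)|$.

\medskip\noindent\emph{Step 3: the resistance.}
The $i$-th block contributes at most three edges. Their total contribution to $\Res$ is at most
$$
\frac6{T_i\,w_i(\eta_i)}\leq\frac6{s_{i+1}w_i(\eta_i)}+\frac6{B_i}.
$$
Since $\E[1/w_i(\eta_i)]\leq s_{i+1}/B_i$, its expectation is at most $12/B_i$. By (\ref{eq:sumC}) and (\ref{eq:B}), $\E[\Res]<\infty$.

\medskip\noindent\emph{Step 4: proof of (\ref{eq:load}).}
At the first node of the $i$-th block, $\tau_{j-1}+\tau_j\leq2s_i$. After multiplication by this weight, the law of $\xi_i$ is at most $4\,dr$ on $(s_i/2,s_i)$. These intervals are pairwise disjoint.

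At the other nodes of the block, $\tau_{j-1}+\tau_j=2T_i\leq2B_i/w_i(\eta_i)$, and there is at most one such node of each sign. After multiplication by this weight, the law of $\eta_i$ is at most $2\,dr$ on $(s_{i+2},s_{i+1})$. These intervals are pairwise disjoint too.

Thus the left-hand side of (\ref{eq:load}) is at most the sum of the images of $6\,dr$ under $q_+$ and $q_-$, which is $6|y|F(dy)$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Clearly, (iv) implies (ii). By Lemma~\ref{lem:ker}, (iii) implies (ii). By Lemma~\ref{lem:ker} and Theorem~\ref{th:bound} with $s_0=s_*/2$, (ii) implies (i), because $K>0$ when $M\not\equiv0$. We now assume (i) and prove (iii) and (iv).

\medskip\noindent\emph{Step 1: a reduction.}
Suppose that a pair $(Y_1,M_1)$ satisfies $\E[Y_1\mid M_1]=M_1\not\equiv0$ and $\E[Y_1]=0$, and that the law $F_1$ of $Y_1$ satisfies $\varepsilon F_1\leq F$ for some $\varepsilon\in(0,1)$. Let $Y_2$ have the centered law $(F-\varepsilon F_1)/(1-\varepsilon)$. Using an independent coin, let $(Y,M)$ equal $(Y_1,M_1)$ with probability $\varepsilon$, and $(Y_2,0)$ otherwise. Then $Y$ has law $F$, and $\E[Y\mid M]=M\not\equiv0$. By Section~\ref{sec:af}, this pair comes from a model. Each of the properties $\E[M_1\mid Y_1]=0$ and $Y_1-M_1\eqd Y_1$ passes to $(Y,M)$. So it suffices to construct such pairs $(Y_1,M_1)$.

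\medskip\noindent\emph{Step 2: proof of (iii).}
Let $Q$ be the law of the random chain of Lemma~\ref{lem:random}. Apply Lemma~\ref{lem:chain} to each chain $\gamma$ of finite resistance, and consider the measure $Q(d\gamma)\,p_\gamma(e,j)$ on the triples $(\gamma,e,j)$. Define on this space
$$
\overline Y:=y_j,\qquad\overline M:=\mu_e .
$$
By Lemma~\ref{lem:chain}(iv) and (\ref{eq:load}), the image of the measure under $\overline Y$ is at most $12F$. The measure is thus finite and non-zero, and we normalize it to a probability. The law of $\overline Y$ is then at most $\kappa F$ for some constant $\kappa$. Lemma~\ref{lem:chain}(i) gives $0<|\overline M|\leq|\overline Y|$, so both variables are integrable. Points (ii) and (iii) of that lemma become
\begin{equation}\label{eq:two}
\E[\overline Y\mid\gamma,e]=\overline M,\qquad\E[\overline M\mid\gamma,j]=0 .
\end{equation}
Hence $\E[\overline Y\mid\overline M]=\overline M$, $\E[\overline M\mid\overline Y]=0$ and $\E[\overline Y]=0$. Step 1 applied to $(\overline Y,\overline M)$ proves (iii).

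\medskip\noindent\emph{Step 3: equality in law.}
Let $e'$ be the edge other than $e$ that meets the node $j$, and put $m^\circ:=m_{e'}$. Let $U$ and $U'$ be uniform on $[-1,1]$, independent of each other and of $(\gamma,e,j)$. Define
$$
M_1:=\overline M,\qquad Y_1:=\tfrac12\left(\overline Y+\overline M+m^\circ U\right)+\tfrac18\overline Y\,U' .
$$
By Lemma~\ref{lem:chain}(i), $m^\circ\leq|\overline Y|$, so $Y_1$ is integrable. By (\ref{eq:two}), $\E[Y_1\mid\gamma,e]=M_1$ and $\E[Y_1]=0$. Also,
$$
Y_1-M_1=\tfrac12\left(\overline Y-\overline M+m^\circ U\right)+\tfrac18\overline Y\,U' .
$$
Condition on $(\gamma,j)$. Then $\overline Y$ is fixed, and $\overline M$ is centered and takes two values $m>0$ and $-m'<0$. With probability $m'/(m+m')$, we have $(\overline M,m^\circ)=(m,m')$, and $\overline M+m^\circ U$ is uniform on $[m-m',m+m']$. With probability $m/(m+m')$, we have $(\overline M,m^\circ)=(-m',m)$, and $\overline M+m^\circ U$ is uniform on $[-m-m',m-m']$.

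These two intervals are adjacent, and their probabilities are proportional to their lengths. So $\overline M+m^\circ U$ is uniform on the symmetric interval $[-m-m',m+m']$. By the symmetry of $U$, the same is true of $-\overline M+m^\circ U$. It follows that $Y_1-M_1\eqd Y_1$.

\medskip\noindent\emph{Step 4: proof of (iv).}
Let $F$ be unimodal, with density $f$ away from its mode. It remains to bound the law of $Y_1$ by a multiple of $F$. Given all the variables except $U'$, the variable $Y_1$ has a density bounded by $4/|\overline Y|$. Hence $Y_1$ has a density $f_1\leq4/\underline x$.

By Lemma~\ref{lem:chain}(i), $|Y_1|\leq2\overline x$ when $j=0$. When $j\geq1$, we have $|\overline M+m^\circ U|\leq|\overline Y|/2$, and thus $1/8\leq Y_1/\overline Y\leq7/8$. For $z$ larger than both $2\overline x$ and the mode, we obtain
$$
f_1(z)\leq\frac4z\,\Pp(z\leq\overline Y\leq8z)\leq\frac{4\kappa}z\int_z^{8z}f(y)\,dy\leq28\kappa f(z).
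$$
The left tail is treated in the same way. Finally, $F$ is unimodal with a support that is unbounded on both sides, so $f$ is bounded away from zero on every bounded interval. Hence $f_1/f$ is bounded, and Step 1 proves (iv).

\section{Proof of Corollary~\ref{cor:simple}}\label{app:simple}

For Point (i), we have $\int_0^{s_*}a(r)\,dr=\int_0^\infty\pi_+(x)\,dx=\E[Y_+^2]/2$, and likewise for $b$. Thus $v(s):=\int_0^s\ell(r)\,dr$ is finite. Since $C\leq v$, we get $\I(F)\geq\int_0^{v(s_*/2)}v^{-2}\,dv=\infty$.

For Point (ii), put $s_0:=s_*/2$. Writing $1/h(s)=\int_{h(s)}^\infty x^{-2}\,dx$ and using Tonelli's theorem, we find
$$
\int_0^{s_0}\frac{ds}{s^2h(s)}=\int_{h(s_0)}^\infty\frac1{x^2}\left(\frac1{\max\{\pi_+(x),\pi_-(x)\}}-\frac1{s_0}\right)dx .
$$
The same identity holds with $\ell$ and $\min$ in place of $h$ and $\max$. The first implication follows, because $C(s)\geq s\,\ell(s)$ gives $\I(F)\leq\int_0^{s_0}ds/(s^2\ell(s))$.

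For the second implication, use the levels $s_i$ of Appendix~\ref{app:random}. By (\ref{eq:median}), $C_i/2\leq s_{i+1}h(s_i)$. Therefore
$$
\int_{s_{i+1}}^{s_i}\frac{ds}{s^2h(s)}\leq\frac1{s_{i+1}h(s_i)}\leq\frac2{C_i},
$$
which is summable by (\ref{eq:sumC}). The last assertion follows from $\E(|Y|-x)_+=\pi_+(x)+\pi_-(x)$.

\section{Proof of Corollary~\ref{cor:vec}}\label{app:vec}

For Point (i), the convex order passes to each coordinate. The integrated tails of a coordinate are at most $\E(\|\mathbf Y\|-x)_+$. By Corollary~\ref{cor:simple}(ii), the law of every coordinate that is not a.s.\ zero has infinite resistance. By Theorem~\ref{th:main}, all the coordinates of $\mathbf M$ vanish.

For Point (ii), write $\mathbf Y\eqd Y\Theta$, where $\Theta$ is uniform on the unit sphere and $Y$ is an independent symmetric variable with $|Y|\eqd\|\mathbf Y\|$. By Corollary~\ref{cor:simple}(ii), Theorem~\ref{th:main}(iii) applies to the law of $Y$. Take the resulting pair $(Y,M)$ independent of $\Theta$. Then $\E[Y\Theta\mid M\Theta]=M\Theta\not\equiv\mathbf 0$ and $\E[M\Theta\mid Y\Theta]=\mathbf 0$. Jensen's inequality gives $Y\Theta\cx(Y-M)\Theta$.

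\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

If $G\eqd cY$, then $c=\|G\|_p/\|Y\|_p\leq\Lambda_p$ for all $p\in(1,\alpha)$. By continuity, $c\leq\Lambda_\alpha$.

Conversely, let $\xi$ take the values $c_1$ and $c_2$ with probabilities $\lambda$ and $1-\lambda$. Let $A_1$ and $A_2$ be independent, with characteristic functions $e^{-\lambda|\theta|^\alpha}$ and $e^{-(1-\lambda)|\theta|^\alpha}$. Put $Z:=A_1+A_2$ and $Y:=c_1A_1+c_2A_2$. Differentiating the characteristic functions gives $\E[A_1e^{\mathrm i\theta Z}]=\lambda\,\E[Ze^{\mathrm i\theta Z}]$ for all $\theta$, so $\E[A_1\mid Z]=\lambda Z$. Thus $M=(\E\xi)Z$. The variables $Y$ and $G$ are symmetric $\alpha$-stable, with scales $\|\xi\|_\alpha$ and $\|\xi-\E\xi\|_\alpha$.

Let $\xi^*$ be a two-valued variable for which $\|\xi^*-\E\xi^*\|_\alpha/\|\xi^*\|_\alpha=\Lambda_\alpha$. Its mean is not zero, since $\Lambda_\alpha>1$. Along the segment $\xi=\E\xi^*+v(\xi^*-\E\xi^*)$, $0\leq v\leq1$, the mean is constant, and the ratio $\|\xi-\E\xi\|_\alpha/\|\xi\|_\alpha$ moves continuously from $0$ to $\Lambda_\alpha$. Choose $v$ so that this ratio equals $c$, and rescale $\xi$ so that $Y$ has law $F$.

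\end{appendices}

\end{document}
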